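\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\tilde T^{(m)}_{\phi,n}}
\newcommand{\ed}{\varepsilon_\delta}
\allowdisplaybreaks
\title{Parametric tests based on sample spacings:\\ a sharp condition on the order of the spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a sample is drawn from a continuous distribution known up to $p$ parameters. Parametric tests based on $m$-step disjoint spacings are known to have chi-square limits when the density is smooth in the observation and has three derivatives in the parameter. We prove these limits, for simple and composite hypotheses and under local alternatives, with smoothness replaced by differentiability in quadratic mean and a Lipschitz condition in the Hellinger distance. In this generality the order of the spacings matters. The logarithmic statistic has its chi-square limit in all such models if and only if $p\le 2m+1$, while the likelihood ratio test can fail as soon as $p=2$. We find the exact condition for every power divergence, and show that none is needed when $m\to\infty$. The results yield asymptotically efficient spacings tests for multivariate observations of any dimension, with no assumption on bias.\\~\\
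\textit{Keywords:} Asymptotic efficiency, differentiability in quadratic mean, generalised spacings estimator, multivariate spacings, sample spacings, Wilks' theorem.
\end{abstract}

\section{Introduction}
Consider a random sample $X_1,\ldots,X_n$ from a member $F_\eta$ of a family $\{F_\theta:\theta\in\Theta\subseteq\R^p\}$ of continuous distribution functions, and a hypothesis about the unknown $\eta$. Write $X_{1:n}<\cdots<X_{n:n}$ for the ordered sample, with $X_{0:n}=-\infty$ and $X_{n+1:n}=\infty$. Let the positive integer $m$ either be fixed or tend to infinity with $m=o(n)$. We suppose that $N:=n+1=mM$ for an integer $M$. This can be arranged by setting aside fewer than $m$ observations before ordering. For a convex function $\phi$, the $m$-step disjoint spacings and their sum-function are
\begin{equation}\label{S}
D_j(\theta)=F_\theta(X_{jm:n})-F_\theta(X_{(j-1)m:n}),\qquad S_n(\theta)=\frac1M\sum_{j=1}^M\phi\big(MD_j(\theta)\big),
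\end{equation}
where $\phi(0)=\phi(0+)$. A minimiser of $S_n$ is called a generalised spacings estimator, and $H_0:\eta=\theta_0$ is rejected when $S_n(\theta_0)-\inf_\Theta S_n$ is large.

The estimator with $m=1$ and $\phi=-\log$ is due to Cheng and Amin (1983) and Ranneby (1984), who were motivated by models in which maximum likelihood breaks down. Ghosh and Jammalamadaka (2001) proved asymptotic normality for general $\phi$, and Ekstr\"om et al.\ (2020) did so for general $m$. Ekstr\"om (2013) showed that the test with $m=1$ has chi-square limits like those of the likelihood ratio test (LRT). The work closest to ours is Singh and Misra (2021), whose Theorems 2 and 3 give these limits for $m=o(n)$. They assume a common support, a density that is continuously differentiable in $x$, and three derivatives in $\theta$ together with a domination condition. These resemble the conditions under which the LRT itself is usually justified. They do not tell us how much further spacings can go, or what is gained asymptotically by taking $m>1$ in the logarithmic statistic.

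For multivariate observations, spacings have mostly been defined through nearest neighbour balls (Ranneby et al.\ 2005; Kuljus and Ranneby 2020; see Kuljus et al.\ 2025 for recent consistency results). The corresponding test of Singh and Misra (2021) requires a bounded density, and assumes that a certain bias is $o(n^{-1/2})$. Those authors point out that their construction gives no asymptotically efficient test in this case.

In this paper we replace smoothness by two conditions on the Hellinger distance, in the spirit of Le Cam (1970). We prove the chi-square limits under these conditions, and determine exactly the combinations of $p$, $m$ and power divergence for which this is possible. For $\phi=-\log$ and fixed $m$ the answer is
\[
p\le 2m+1 .
\]
Thus simple spacings can handle three parameters, and each increase of $m$ by one allows two more. Our conditions make no use of the geometry of the sample space, and as a consequence we obtain efficient multivariate tests.

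The proofs use the gamma representation of uniform spacings (Pyke 1965) and moment bounds for increments in the parameter, a method developed for likelihoods by Ibragimov and Has'minskii (1981). The new steps are a moment inequality for gamma renewal processes that is uniform in $m$, and an estimate of the effect of very short spacings.

We write $\chi^2_r(\kappa)$ for the chi-square law with $r$ degrees of freedom and non-centrality $\kappa$, and $\xrightarrow{p}$, $\xrightarrow{d}$ for convergence in probability and in law. Outer probability is understood where measurability is in doubt. Section 2 treats univariate observations and Section 3 multivariate ones. Section 4 is a short discussion, and the Appendix contains the proofs.

\section{Tests for Univariate Distributions}
Let $\zeta$ be the mean of $m$ independent standard exponential variables, and put
\[
a_{\phi,m}=\E\,\zeta^2\phi''(\zeta),\qquad \mu_{\phi,m}=\E\,\zeta\phi'(\zeta),\qquad
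\sigma^2_{\phi,m}=\frac{m\operatorname{Var}\big(\zeta\phi'(\zeta)-\mu_{\phi,m}\zeta\big)}{a_{\phi,m}^2}.
\]
The statistic of Singh and Misra (2021) for testing $H_0:\eta=\theta_0$ against $\eta\ne\theta_0$ is
\[
\TT(\theta_0)=\frac{2n\{S_n(\theta_0)-\inf_\Theta S_n\}}{a_{\phi,m}\,\sigma^2_{\phi,m}} .
\]
The usual choices of $\phi$ are the power divergences $\phi_\gamma(x)=(x^{\gamma+1}-1)/\{\gamma(\gamma+1)\}$, with $\phi_{-1}(x)=-\log x$ and $\phi_0(x)=x\log x$. Note that $\sigma^2_{-\log,m}=1$ for every $m$.

\subsection{Main Results}
Let $P_\theta$ be the law with distribution function $F_\theta$, let $f_\theta$ be its density with respect to a $\sigma$-finite measure $\lambda$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Our assumptions are as follows.
\begin{itemize}
\item[(B1)] The point $\theta_0$ is interior to $\Theta$, and for some $\R^p$-valued $s\in L^2(P_{\theta_0})$,
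\[
\big\|\sqrt{f_\theta}-\sqrt{f_{\theta_0}}-\tfrac12(\theta-\theta_0)^ts\sqrt{f_{\theta_0}}\big\|=o(|\theta-\theta_0|)\quad\text{as }\theta\to\theta_0 .
\]
The Fisher information $I=\int ss^t\,dP_{\theta_0}$ is positive definite.
\item[(B2)] $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|\le C|\theta-\theta'|$ for some $C$ and all $\theta,\theta'$ near $\theta_0$.
\item[(B3)] $\phi$ is twice continuously differentiable, and $0<\phi''(x)\le C(x^{-b-1}+x^c)$ on $(0,\infty)$ for some $C$, $b>1/2$ and $c\ge0$.
\item[(B4)] There are estimators $\hat\theta_n$ such that, under $P_{\theta_0}$, $S_n(\hat\theta_n)\le\inf_\Theta S_n+o_p(1/n)$ and $\hat\theta_n\xrightarrow{p}\theta_0$.
\end{itemize}
Conditions (B1) and (B2) hold whenever $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\lambda)$ near $\theta_0$ with nonsingular information. They allow corners in the density and a support that moves with $\theta$. Condition (B3) holds for every $\phi_\gamma$, with $b=|\gamma|$ if $\gamma\le-1$ and with some $b<1$ if $\gamma>-1$. Consistency is also a hypothesis in Theorems 2 and 3 of Singh and Misra (2021). Their setting is contained in ours apart from two technical points: they do not explicitly require the information to be continuous, and they restrict $\phi''$ through moments rather than pointwise.

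\begin{thm}\label{main}
Assume (B1)--(B4), and suppose that
\begin{equation}\label{D}
m\to\infty,\qquad\text{or}\qquad b<1,\qquad\text{or}\qquad \max(p,2)\,(2b-1)<2(m+1).
\end{equation}
Put $\sigma^2=\sigma^2_{\phi,m}$ if $m$ is fixed, and $\sigma^2=1$ if $m\to\infty$. Then $\sigma^2_{\phi,m}\to\sigma^2$, and
\begin{itemize}
\item[(a)] under $H_0$, $\TT(\theta_0)\xrightarrow{d}\chi^2_p$;
\item[(b)] under $\eta_n=\theta_0+\Delta n^{-1/2}$, for any fixed $\Delta\in\R^p$,
\[
\TT(\theta_0)\xrightarrow{d}\chi_p^2(\sigma^{-2}\Delta^tI\Delta)\qquad\text{and}\qquad\sqrt n(\hat\theta_n-\eta_n)\xrightarrow{d}\mathcal N(0,\sigma^2I^{-1}).
\]
\end{itemize}
\end{thm}
When $\sigma^2=1$ the local power is that of the LRT in smooth models, so the test is asymptotically efficient. This is the case for $\phi=-\log$, and for every $\phi$ when $m\to\infty$.

Consistency has a literature of its own (e.g., Shao and Hahn 1999; Ekstr\"om et al.\ 2020). For completeness we give two sufficient conditions for (B4) that need no smoothness. The second uses the following assumption.
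\begin{itemize}
\item[(B5)] $\Theta$ is compact, the map $\theta\mapsto P_\theta$ is injective and continuous in total variation, and $P_\theta\ll P_{\theta_0}$ for all $\theta$.
\end{itemize}
\begin{prop}\label{cons}
Assume (B3), and let $S_n(\hat\theta_n)\le S_n(\theta_0)+o_p(1)$ under $P_{\theta_0}$. Then $\hat\theta_n\xrightarrow{p}\theta_0$ in each of the following cases:
\begin{itemize}
\item[(a)] $m\to\infty$, and $\sup_x|F_{\theta_k}(x)-F_{\theta_0}(x)|\to0$ implies $\theta_k\to\theta_0$;
\item[(b)] $m>b-1$ is fixed, and (B5) holds.
\end{itemize}
\end{prop}

Let $\mathcal C_p$ be the class of $p$-parameter models satisfying (B1), (B2) and (B5). Our next result shows that (\ref{D}) cannot be relaxed, even within this class. For $\phi=\phi_{-b}$ with $b\ge1$, the constant $\sigma^2_{\phi,m}$ is finite, and the statistic is defined, exactly when $m>2b-2$.

\begin{thm}\label{sharp}
Let $\phi=\phi_{-b}$ with $b\ge1$, and let $m>2b-2$ be fixed.
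\begin{itemize}
\item[(a)] If $p(2b-1)\ge2(m+1)$, then for all $x,\epsilon>0$ there is a model in $\mathcal C_p$ for which, under $H_0$, $\limsup_n\mathbb P(\TT(\theta_0)>x)\ge1-\epsilon$.
\item[(b)] If $p(2b-1)>2(m+1)$, there is a model in $\mathcal C_p$, with $\theta\mapsto\sqrt{f_\theta}$ continuously differentiable in $L^2(\lambda)$, for which $\TT(\theta_0)\xrightarrow{p}\infty$ under $H_0$ along a subsequence.
\item[(c)] For the likelihood ratio statistic, the conclusion of (a) holds when $p\ge2$, and that of (b) when $p\ge3$.
\end{itemize}
\end{thm}
Part (c) is included for comparison, since it is well understood that the likelihood needs more than Hellinger conditions when there are several parameters. Theorem \ref{main}, Proposition \ref{cons} and Theorem \ref{sharp}(a) together give a complete answer for the power divergences.

\begin{cor}
Fix $m$, and let $\phi=\phi_\gamma$ with $\sigma^2_{\phi,m}<\infty$. The null limit $\TT(\theta_0)\xrightarrow{d}\chi^2_p$ holds for every model in $\mathcal C_p$ if and only if
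\[
\gamma>-1\qquad\text{or}\qquad p\,(2|\gamma|-1)<2(m+1).
\]
In particular, for $\phi=-\log$ it holds for every such model if and only if $p\le2m+1$.
\end{cor}

The threshold for $\phi=-\log$ has a simple interpretation. A ball of radius $n^{-1/2}$ in $\Theta$ contains about $\epsilon^{-p/2}$ balls of radius $(\epsilon/n)^{1/2}$. On each of these, (B2) permits the model to double the density on some interval of probability $\epsilon/n$. Such an interval contains a whole $m$-spacing with probability of order $\epsilon^{m+1}$. The minimisation can therefore exploit these intervals when $p/2\ge m+1$.

\subsection{Composite Null Hypothesis}
Now let the null hypothesis be $\eta\in\Theta_0=\{\theta\in\Theta:g(\theta)=0\}$, where $g:\R^p\to\R^r$ is continuously differentiable. Let $\theta_0\in\Theta_0$, and suppose that the $p\times r$ matrix $H=(\partial g_j/\partial\theta_i)(\theta_0)$ has rank $r$. The test statistic is
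\[
\TT(\Theta_0)=\frac{2n\{\inf_{\Theta_0}S_n-\inf_\Theta S_n\}}{a_{\phi,m}\,\sigma^2_{\phi,m}} .
\]
\begin{thm}\label{comp}
In addition to the assumptions of Theorem \ref{main}, let (B4) hold with $\Theta_0$ in place of $\Theta$. Then, under $\eta_n=\theta_0+\Delta n^{-1/2}$,
\[
\TT(\Theta_0)\xrightarrow{d}\chi^2_r\big(\sigma^{-2}\Delta^tH(H^tI^{-1}H)^{-1}H^t\Delta\big).
\]
In particular, the limit under $\eta=\theta_0$ is $\chi^2_r$.
\end{thm}

\section{Tests for Multivariate Distributions}
Let the observations now take values in $\R^d$, with Lebesgue densities $f_\theta$. We order them by the classical device of interleaving binary digits, known in computing as the Z-order (Morton 1966). For $x\in\R^d$, let $\beta_{ik}(x)$ be the $k$th binary digit of $1/(1+e^{-x_i})$, using expansions that do not end in an infinite string of ones. Put
\[
\iota(x)=\sum_{k\ge1}\sum_{i=1}^d\beta_{ik}(x)\,2^{-(k-1)d-i}.
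\]
Define the spacings and $S_n$ by (\ref{S}), applied to the sample $\iota(X_1),\ldots,\iota(X_n)$ and to $F_\theta(y)=P_\theta(\iota(X)\le y)$. The inverse image of a half-open dyadic interval under $\iota$ is a rectangle, so $F_\theta(y)$ is a series of rectangle probabilities.

\begin{thm}\label{multi}
For every $d$, Theorems \ref{main} and \ref{comp} and Proposition \ref{cons} hold for these spacings, with (B1), (B2) and (B5) imposed on the original model on $\R^d$. The condition on $F_\theta$ in Proposition \ref{cons}(a) is satisfied if weak convergence of $P_{\theta_k}$ to $P_{\theta_0}$ implies $\theta_k\to\theta_0$.
\end{thm}
Thus, under (B1)--(B4), the multivariate test is asymptotically efficient if $\phi=-\log$ and $p\le 2m+1$, and for every $\phi$ if $m\to\infty$. No assumption on bias is made, and $d$ does not enter the conditions.

\medskip\noindent\textit{Example.} Consider a location family $f_\theta(x)=f(x-\theta)$ on $\R^d$. Conditions (B1) and (B2) hold as soon as $\sqrt f$ has a square integrable weak gradient. For $d=1$ this includes the Laplace density and the gamma densities with shape greater than $2$, which violate the smoothness and the common support assumptions of Singh and Misra (2021), respectively. For $d\ge3$ it includes
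\[
f(x)\propto|x|^{-\alpha}e^{-|x|^2/2},\qquad 0<\alpha<d-2 .
\]
Here the density is unbounded and the likelihood has a pole at every observation. Nevertheless the logarithmic spacings test is valid and efficient. This holds for compact $\Theta$ with any fixed $m\ge(d-1)/2$, and for $\Theta=\R^d$ with $m\to\infty$.

\section{Discussion}
In smooth models the logarithmic spacings test has the same local power for every $m$. Our results separate these tests by the range of models in which they keep their level. That range grows with $m$, and the restriction on $p$ disappears if $m\to\infty$ or if a power divergence with $\gamma>-1$ is used.

The classification is complete for $\mathcal C_p$. For the subclass of continuously differentiable models it is complete except when $p(2b-1)=2(m+1)$, a case we leave open. All our results are asymptotic. The finite sample behaviour of the multivariate test depends on the ordering of $\R^d$ and has not been studied here.

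\section*{Appendix}
\subsection*{Preliminaries}
Unless stated otherwise, the sample is drawn from $P=P_{\theta_0}$, and $F=F_{\theta_0}$, $f=f_{\theta_0}$. Up to and including Lemma \ref{expand} we assume (B1)--(B3) and (\ref{D}), so that $m>2b-2$ for large $n$. Subtracting an affine function from $\phi$ does not alter the test statistics, so we take $\phi(1)=\phi'(1)=0$. Then $\phi\ge0$, and $|\phi'(x)|\le Cx^{-b}$ on $(0,1]$. Constants $C$ do not depend on $n$. We write $\|\cdot\|_q$ for $L^q$ norms of random variables, $|\cdot|_q$ for Lebesgue norms of functions on the line, and $|\cdot|_\infty$ for the supremum norm.

All positive moments of $\zeta$ and of $\sqrt m|\zeta-1|$ are bounded in $m$. For $0<\delta\le1/4$, the symbol $\ed$ denotes any non-random quantity with $\lim_{\delta\downarrow0}\limsup_n|\ed|=0$. We write $Y=o^*(1)$ if $\mathbb P(|Y|>\epsilon)=\ed$ for every $\epsilon>0$. From the gamma density, for fixed $l$ and $\alpha$,
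\begin{equation}\label{small}
m^l\,\E[\zeta^{-\alpha};\zeta\le\delta]=\ed\qquad\text{if $\alpha<m$ for large $n$.}
\end{equation}

\noindent\textit{Blocks.} Put $W_j=MD_j(\theta_0)$, $\Gamma_j=m(W_1+\cdots+W_j)$ and $J_j=(\Gamma_{j-1},\Gamma_j]$, with $0$ included in $J_1$. Almost surely, the $j$th block $B_j=(X_{(j-1)m:n},X_{jm:n}]\cap\R$ equals $\{x:NF(x)\in J_j\}$. Let $W(x)=W_j$ for $x\in B_j$. We may write $W_j=\zeta_j/\bar\zeta$, where the $\zeta_j$ are independent copies of $\zeta$ and $\bar\zeta$ is the mean of the first $M$ of them. The Glivenko--Cantelli theorem gives $\max_j|\Gamma_j/N-j/M|\xrightarrow{p}0$, and hence $\max_jP(B_j)\xrightarrow{p}0$. For $w$ bounded and continuous on $[0,\infty)$ and $u\in L^1(P)$,
\begin{equation}\label{lln}
\int u\,w(W)\,dP=\E[\zeta w(\zeta)]\int u\,dP+o_p(1).
\end{equation}
Indeed, for $u=\one\{F\le t\}$ the left side is $M^{-1}\sum_{j\le Mt}W_jw(W_j)+o_p(1)$, and (\ref{lln}) follows from $\bar\zeta\xrightarrow{p}1$ and the law of large numbers. These indicators span a dense subspace of $L^1(P)$.

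\medskip\noindent\textit{The Poisson setting.} By this we mean the replacement of $W_j$ by $\zeta_j$ in the definitions of $\Gamma_j$ and $J_j$. Then $\Gamma_j$ is the $jm$th point of a Poisson process $\Pi$ of rate one. For $M'\le\lceil M/2\rceil$ and measurable $\Phi\ge0$,
\begin{equation}\label{transfer}
\E\,\Phi(W_1,\ldots,W_{M'})\le C\,\E\,\Phi(\zeta_1,\ldots,\zeta_{M'}).
\end{equation}
To see this, let $\pi_l$ be the gamma density with shape $l$. The ratio of the two joint densities is $\pi_{N-mM'}(N-\Gamma_{M'})/\pi_N(N)$, which is bounded by Stirling's formula. Reflecting the sample space reverses the order of the blocks and preserves our assumptions. Hence a sum over all blocks can be estimated by splitting it into two halves and applying (\ref{transfer}) to each.

An interval containing $l$ points of $\Pi$ contains at most $\min(l,1+l/m)$ of the points $\Gamma_1,\Gamma_2,\ldots$. Since $\zeta_j$ is independent of $\Gamma_{j-1}$, in the Poisson setting we have, for all $t\ge0$ and $w\ge0$,
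\begin{equation}\label{cover}
\E\sum_{j\ge2}w(\zeta_j)\one_{J_j}(t)\le m\E[\zeta w(\zeta)],\qquad
\E\sum_{j\ge1}w(\zeta_j)\one_{J_j}(t)\le\E[(2+\zeta)w(\zeta)].
\end{equation}
By (\ref{transfer}), the same bounds hold for the sample up to a constant, with the sums taken over $2\le j\le M-1$ and $1\le j\le M$, respectively.

\medskip\noindent\textit{Local parameters.} Fix any $R_n\to\infty$ with $R_n=o(\sqrt n)$. Statements that are uniform in $h$ refer to $|h|\le R_n$. For $\theta=\theta_0+h/\sqrt N$, put
\[
e_h=\sqrt N(\sqrt{f_\theta}-\sqrt f),\qquad V_j=MD_j(\theta),\qquad \Lambda_n(h)=N\{S_n(\theta)-S_n(\theta_0)\}=m\sum_j\{\phi(V_j)-\phi(W_j)\}.
\]
By (B1) and (B2), there are positive $\kappa_n\to0$ such that, for large $n$,
\begin{equation}\label{eh}
\|e_h-e_{h'}\|\le C|h-h'|,\qquad\|e_h-\tfrac12h^ts\sqrt f\|\le\kappa_n|h| .
\end{equation}
To $e\in L^2(\lambda)$ we associate the function $v(t)=N^{-1/2}(e/\sqrt f)(F^{-1}(t/N))$ on $(0,N)$, extended by zero. It satisfies $|v|_2\le\|e\|$ and $\int_Jv=\sqrt N\int_{\{NF\in J\}}e\sqrt f\,d\lambda$. For $y,z\ge0$, Fubini's theorem and the Cauchy--Schwarz inequality give
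\begin{equation}\label{edge}
\Big|\int_0^y\!\!\int_t^{t+z}v(x)\,dx\,dt-z\int_0^yv\Big|=\Big|\int_0^z\Big(\int_y^{y+u}v-\int_0^uv\Big)du\Big|\le2z^{3/2}|v|_2 .
\end{equation}

\noindent\textit{Standard inequalities.} Let $q\ge2$. For an adapted integrable sequence $\xi_j$, write $\E_{j-1}$ for conditional expectation given the past, and $\bar\xi_j=\xi_j-\E_{j-1}\xi_j$. The square function inequality with the convexity lemma, and Rosenthal's inequality (all in Burkholder 1973), give
\begin{equation}\label{burk}
\Big\|\sum\bar\xi_j\Big\|_q^2\le C\Big\|\sum\xi_j^2\Big\|_{q/2},\qquad
\Big\|\sum\bar\xi_j\Big\|_q^q\le C\Big\|\sum\E_{j-1}\xi_j^2\Big\|_{q/2}^{q/2}+C\sum\E|\xi_j|^q .
\end{equation}
If $Y$ is predictable and $|Y_t|\le y(t)$ with $y$ non-random, Kunita's inequality (Applebaum 2009, Theorem 4.4.23) gives
\begin{equation}\label{kun}
\Big\|\int_0^\infty Y_t\,(d\Pi(t)-dt)\Big\|_q\le C(|y|_2+|y|_\infty).
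\end{equation}
Next, let $U$ be a process with continuous paths on $\{|h|\le R\}\subset\R^p$. Suppose that $\|U(h)\|_q\le A_0$ and $\|U(h)-U(h')\|_q\le A_1(|h-h'|/R)^\alpha$, where $\alpha q>p$. Then
\begin{equation}\label{chain}
\big\|\sup|U|\big\|_q\le C(A_0\kappa^{-p/q}+A_1\kappa^{\alpha-p/q}),\qquad0<\kappa\le1 .
\end{equation}
This is Kolmogorov's chaining argument: use nets of mesh $2^{-i}\kappa R$, $i\ge0$, and bound the norm of a maximum of $l$ variables by $l^{1/q}$ times the largest norm. Finally, summing over dyadic shells,
\begin{equation}\label{shell}
\Big\|\sup_{|h|\le R_n}\frac{|U(h)|}{1+|h|^2}\Big\|_q\le C\sup_{1\le R\le R_n}\frac1R\Big\|\sup_{|h|\le R}|U(h)|\Big\|_q .
\end{equation}

\subsection*{Four lemmas}
\begin{lemma}\label{renew}
In the Poisson setting, let $k$ be a bounded Borel function on $[0,\infty)$ with bounded support. For $q\ge2$ and $l\ge1$,
\[
\Big\|\sum_{j=1}^lk(\Gamma_j)-\frac1m\int_0^{\Gamma_l}k\Big\|_q\le C(|k|_2+|k|_\infty),
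\]
where $C$ depends only on $q$.
\end{lemma}
\begin{proof}
It suffices to treat $l=\infty$. For finite $l$ we then apply that case also to $k(\Gamma_l+\cdot)$, conditionally on $\Gamma_l$, and subtract. With $\omega$ running over the $m$th roots of unity,
\[
\sum_{j\ge1}k(\Gamma_j)=\int_0^\infty k(t)\,\frac1m\sum_\omega\omega^{\Pi(t-)+1}\,d\Pi(t).
\]
The integrand is bounded by $|k(t)|$, so by (\ref{kun}) we may replace $d\Pi(t)$ by $dt$. The root $\omega=1$ then contributes $m^{-1}\int k$.

Extend $k$ by zero to $\R$. For $\omega\ne1$, put $\rho_\omega=|1-\omega|$, so that $\operatorname{Re}(1-\omega)=\rho_\omega^2/2$, and let
\[
k_\omega(t)=\int_0^\infty k(t+u)e^{-(1-\omega)u}\,du,\qquad t\in\R .
\]
Since $k_\omega'=(1-\omega)k_\omega-k$, the product rule for $k_\omega(t)\omega^{\Pi(t)}$ gives
\[
\int_0^\infty k(t)\omega^{\Pi(t)}dt=k_\omega(0)+(\omega-1)\int_0^\infty k_\omega(t)\omega^{\Pi(t-)}(d\Pi(t)-dt).
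\]
By the Cauchy--Schwarz inequality, $\rho_\omega|k_\omega|_\infty\le|k|_2$. Also $k_\omega(t)=e^{(1-\omega)t}k_\omega(0)$ for $t<0$, whence $|k_\omega(0)|\le\rho_\omega|k_\omega|_2$. In view of (\ref{kun}), it remains to show that
\[
\Sigma:=\frac1m\sum_{\omega\ne1}\rho_\omega|k_\omega|_2\le C|k|_2 .
\]
Let $\alpha_\omega=\min(m^2\rho_\omega^2,m)$. As $2\sin(\pi j/m)\ge4j/m$ for $0\le j\le m/2$, we have $\sum_{\omega\ne1}1/\alpha_\omega\le2$. The Cauchy--Schwarz inequality with these weights and Plancherel's theorem yield
\[
\Sigma^2\le2|k|_2^2\sup_{\operatorname{Re}z=1}\ \sum_{\omega\ne1}\frac{\min(\rho_\omega^4,\rho_\omega^2/m)}{|z-\omega|^2}.
\]
Each term of the last sum is at most $4$, because $|z-\omega|\ge\rho_\omega^2/2$. Since $|z-1|^2=|z|^2-1$, each term is also at most
\[
\frac2m+\frac2m\,\frac{|z|^2-1}{|z-\omega|^2}.
\]
The last fraction vanishes if $z=1$. Otherwise it is a Poisson kernel: as a function of $\omega$ on the unit circle it has mean one, and it decreases with the angular distance from $z/|z|$. At most two roots lie at angular distance less than $2\pi/m$ from $z/|z|$. At any other root, the kernel is bounded by its average over the adjacent arc of length $2\pi/m$ on the side of $z/|z|$, and these arcs do not overlap. The sum is therefore at most $8+2+2$.
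\end{proof}

We now separate the short spacings from the others. Let $\chi=\chi_\delta$ be a continuously differentiable function with values in $[0,1]$, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. Define
\begin{gather*}
\psi_0=(1-\chi)\phi',\qquad\psi=\psi_0-\E\,\zeta\psi_0(\zeta),\qquad L_n(e)=\sqrt N\int e\sqrt f\,\psi(W)\,d\lambda,\\
Z_n^\delta=L_n(s\sqrt f),\qquad Y_n=n^{-1/2}\sum_{i=1}^ns(X_i).
\end{gather*}
Let $a=a_{\phi,m}$ if $m$ is fixed, and $a=\phi''(1)$ if $m\to\infty$. In both cases $a_{\phi,m}\to a$.

\begin{lemma}\label{linear}
Fix $\delta$ and $q\ge2$.
\begin{itemize}
\item[(a)] $\|L_n(e)\|_q\le C\|e\|$ for all $e\in L^2(\lambda)$, where $C$ may depend on $\delta$ and $q$.
\item[(b)] $(Z_n^\delta,Y_n)$ is asymptotically centred normal, with variances $\tau_\delta^2I$ and $I$ and covariance $-a_\delta I$. Here $\tau_\delta^2\to a^2\sigma^2$ and $a_\delta\to a$ as $\delta\downarrow0$. Moreover, $\sigma^2_{\phi,m}\to\sigma^2$.
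\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\E\,\zeta\psi(\zeta)=0$. Since $|\psi_0(x)|\le C|x-1|(1+x^c)$, all moments of $\sqrt m\,\psi(\zeta)$ are bounded in $m$. Let $v$ be associated to $e$. By (\ref{transfer}), it suffices to bound $\sum_{j\le M'}\xi_j$ in the Poisson setting, where $\xi_j=\psi(\zeta_j)\int_{J_j}v$. Now
\[
\sum_j\xi_j^2\le\int v(t)^2\sum_jm\zeta_j\psi(\zeta_j)^2\one_{J_j}(t)\,dt .
\]
The inner sum has only one nonzero term, so by (\ref{cover}) its $L^{q/2}$ norm is bounded uniformly in $t$. Minkowski's inequality and (\ref{burk}) give $\|\sum_{j\le M'}\bar\xi_j\|_q\le C|v|_2$.

Further, $\E_{j-1}\xi_j=k(\Gamma_{j-1})$, where
\[
k(t)=\E\Big[\psi(\zeta)\int_t^{t+m\zeta}v\Big]=\int_0^\infty v(t+u)K(u)\,du,\qquad K(u)=\E[\psi(\zeta);m\zeta>u].
\]
The first form shows that $|k|_\infty\le C|v|_2$. Comparing $K(u)$ with $\one\{u<m\}\E\psi(\zeta)$, and using $\E\psi(\zeta)=\E(1-\zeta)\psi(\zeta)$, we get $\int_0^\infty|K|\le2m\E|(\zeta-1)\psi(\zeta)|\le C$. Hence $|k|_2\le C|v|_2$. By (\ref{edge}) and $\E\,\zeta\psi(\zeta)=0$,
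\[
\sup_y\Big|\frac1m\int_0^yk\Big|\le2\sqrt m\,\E[\zeta^{3/2}|\psi(\zeta)|]\,|v|_2\le C|v|_2 .
\]
Lemma \ref{renew} now gives $\|\sum_{j\le M'}k(\Gamma_{j-1})\|_q\le C|v|_2$.

(b) Put $\varphi(x)=x\psi(x)$ and $\varphi_0(x)=x\{\phi'(x)-\mu_{\phi,m}\}$. Let
\[
\tau_\delta^2=\lim_nm\E\varphi(\zeta)^2,\qquad a_\delta=\lim_nm\E(\zeta-1)\varphi(\zeta).
\]
For fixed $m$, we have $\varphi(\zeta)\to\varphi_0(\zeta)$ in $L^2$ as $\delta\downarrow0$, because $m>2b-2$. Also $m\E\varphi_0(\zeta)^2=a^2\sigma^2$, and integration by parts gives $m\E(\zeta-1)\varphi_0(\zeta)=\E\,\zeta\varphi_0'(\zeta)=a$. For $m\to\infty$, Taylor's theorem and uniform integrability show that $\sqrt m\,\varphi(\zeta)$ and $\sqrt m\,\varphi_0(\zeta)$ both differ from $a\sqrt m(\zeta-1)$ by $o(1)$ in $L^2$. In that case $\tau_\delta^2=a^2$, $a_\delta=a$ and $\sigma_{\phi,m}^2\to1$.

Both $Z_n^\delta$ and $Y_n$ are linear in the centred function $s$, and by (a) their $L^2$ norms are bounded by a multiple of its norm in $L^2(P)$. It is therefore enough to prove the limit when the coordinates of $s$ have the form $\one\{F\le t\}-t$. Define
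\[
A_n(t)=\sqrt{m/M}\sum_{j\le Mt}\varphi(\zeta_j),\qquad A_n^*(t)=\sqrt{m/M}\sum_{j\le Mt}(\zeta_j-1).
\]
By Donsker's theorem for triangular arrays, $(A_n,A_n^*)$ converges to a Brownian motion with variances $\tau_\delta^2$ and $1$ and covariance $a_\delta$. Let $\tilde A_n$ be $A_n$ with $W_j$ in place of $\zeta_j$. Since $\varphi'$ is continuous and polynomially bounded, the law of large numbers gives, uniformly in $t$,
\[
\tilde A_n(t)-A_n(t)=\sqrt N\int_1^{1/\bar\zeta}\frac1M\sum_{j\le Mt}\zeta_j\varphi'(y\zeta_j)\,dy=-t\,\E[\zeta\varphi'(\zeta)]A_n^*(1)+o_p(1).
\]
If $Nt\in J_j$, then $\sqrt N\int_{\{F\le t\}}\psi(W)\,dP$ lies between $\tilde A_n((j-1)/M)$ and $\tilde A_n(j/M)$, and $j/M\xrightarrow{p}t$. The relevant coordinate of $Z_n^\delta$ is thus $A_n(t)-tA_n(1)+o_p(1)$. The corresponding coordinate of $Y_n$ is the uniform empirical process at $t$. By asymptotic equicontinuity we may evaluate this process at $\Gamma_l/N$ instead, where $l=\lfloor Mt\rfloor$. This gives
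\[
\sqrt N(l/M-\Gamma_l/N)+o_p(1)=-\{A_n^*(t)-tA_n^*(1)\}+o_p(1).
\]
The two limiting Brownian bridges have the asserted covariances.
\end{proof}

For $0<x\le\delta$ and $y\ge0$, let $[y]_x=\min\{\max(y,x/4),1\}$. The next lemma is the only place where the restriction on $p$ is used.

\begin{lemma}\label{short}
Uniformly in $h$,
\[
m\sum_{j=2}^{M-1}\chi(W_j)\big\{\phi([V_j]_{W_j})-\phi(W_j)\big\}=o^*(1)(1+|h|^2).
\]
\end{lemma}
\begin{proof}
In this proof, constants do not depend on $\delta$. Let $v_h$ be associated to $e_h$. Let $\nu_{h,h'}$ be the image of the measure $(e_h-e_{h'})^2d\lambda$ under $NF$, and put $\nu_h=\nu_{h,0}$. For a bounded interval $J\subset[0,\infty)$ of length $|J|$, define
\[
Q_h(J)=NP_\theta(NF\in J)+|J\cap(N,\infty)| ,
\]
so that $mV_j=Q_h(J_j)$ for the sample. Expanding $(\sqrt{Nf}+e_h)^2$ and using the triangle inequality in $L^2(\lambda)$, we have
\[
Q_h(J)=|J|+2\int_Jv_h+\nu_h(J),\qquad\int_Jv_h^2\le\nu_h(J),\qquad\big|\sqrt{Q_h(J)}-\sqrt{Q_{h'}(J)}\big|^2\le\nu_{h,h'}(J).
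\]
For $J=(t,t+mx]$, put $G_h(t,x)=m\chi(x)\{\phi([Q_h(J)/m]_x)-\phi(x)\}$, which is zero for $x>\delta$. The terms of our sum are $G_h(\Gamma_{j-1},W_j)$. For $x\le\delta$ we claim that
\begin{align}
|G_h(t,x)-G_{h'}(t,x)|&\le C\sqrt m\,x^{1/2-b}\nu_{h,h'}(J)^{1/2},\label{G1}\\
\Big|G_h(t,x)-2\chi(x)\phi'(x)\int_Jv_h\Big|&\le Cx^{-b}\nu_h(J),\label{G2}\\
|G_h(t,x)-G_{h'}(t,x)|&\le C|h-h'|^{2-2b}\qquad\text{if $b<1$ and $m$ is fixed.}\label{G3}
\end{align}
The derivative of $y\mapsto\phi([y^2]_x)$ is bounded in modulus by $Cy^{1-2b}\one\{y\ge\sqrt x/2\}$, which gives (\ref{G1}) and (\ref{G3}). If $\nu_h(J)\le mx/4$, then $Q_h(J)/m\in[x/4,9x/4]$, and (\ref{G2}) follows from Taylor's theorem. If $\nu_h(J)>mx/4$, each of the two terms on the left of (\ref{G2}) is at most $C\sqrt m\,x^{1/2-b}\nu_h(J)^{1/2}\le Cx^{-b}\nu_h(J)$.

Pass to the Poisson setting, put $k_h(t)=\E\,G_h(t,\zeta)$, and let
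\[
U(h)=\sum_{j=2}^{M'}G_h(\Gamma_{j-1},\zeta_j)-\frac1m\int_0^{\Gamma_{M'}}k_h .
\]
Fix $h,h'$, and write $\rho=|h-h'|$, $\nu=\nu_{h,h'}$ and $\xi_j=(G_h-G_{h'})(\Gamma_{j-1},\zeta_j)$ for $2\le j\le M'$. The total mass of $\nu$ is at most $C\rho^2$. We bound $\sum\bar\xi_j$ in two cases.

Suppose first that the first or third alternative in (\ref{D}) holds. Choose $q>\max(p,2)$ with $q(2b-1)<2(m+1)$ for large $n$, and put $\alpha=1$. By (\ref{burk}), (\ref{G1}), Minkowski's inequality, the first bound in (\ref{cover}), and (\ref{small}),
\begin{align*}
\Big\|\sum\bar\xi_j\Big\|_q^2&\le Cm\int\Big\|\sum_{j\ge2}\zeta_j^{1-2b}\one\{\zeta_j\le\delta\}\one_{J_j}(t)\Big\|_{q/2}\nu(dt)\\
&\le Cm\rho^2\big(m\E[\zeta^{1-q(2b-1)/2};\zeta\le\delta]\big)^{2/q}=\ed\rho^2 .
\end{align*}
Otherwise $m$ is fixed and $b<1$. Put $\alpha=2-2b\in(0,1)$ and choose $q>\max(p/\alpha,2)$. By (\ref{G1}) and (\ref{small}),
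\[
\sum\E_{j-1}\xi_j^2\le\ed\int\#\{j\ge1:t-m\le\Gamma_j<t\}\,\nu(dt).
\]
The count is dominated by a Poisson variable with mean $m$, so the $L^{q/2}$ norm of this sum is at most $\ed\rho^2$. By (\ref{G3}), $\sum\E|\xi_j|^q\le\ed\rho^{2+\alpha(q-2)}$. The second inequality in (\ref{burk}) gives $\|\sum\bar\xi_j\|_q\le\ed(\rho+\rho^\alpha)$.

In both cases $\E_{j-1}\xi_j=(k_h-k_{h'})(\Gamma_{j-1})$. The inequality $m>2b-2$ implies $m>b-1/2$. Hence (\ref{G1}) and (\ref{small}) give
\begin{align*}
|k_h-k_{h'}|_\infty&\le C\sqrt m\,\E[\zeta^{1/2-b};\zeta\le\delta]\,\rho=\ed\rho,\\
|k_h-k_{h'}|_2^2&\le Cm^2\,\E[\zeta^{2-2b};\zeta\le\delta]\,\rho^2=\ed\rho^2 .
\end{align*}
Together with Lemma \ref{renew}, these estimates show that $\|U(h)-U(h')\|_q\le\ed(\rho+\rho^\alpha)$, where $\alpha q>p$. The process $U$ has continuous paths and $U(0)=0$. Applying (\ref{chain}) with $A_0=A_1=\ed R$ and $\kappa=1$, and then (\ref{shell}), we obtain $\|\sup_h|U(h)|/(1+|h|^2)\|_q=\ed$.

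Finally, let $c_\delta=\E\,\zeta\chi(\zeta)\phi'(\zeta)$, which is $\ed$. By (\ref{G2}), (\ref{edge}) and (\ref{small}),
\[
\sup_y\Big|\frac1m\int_0^yk_h-2c_\delta\int_0^yv_h\Big|\le\ed(|h|+|h|^2).
\]
Thus the sum over $2\le j\le M'$ equals $2c_\delta\int_0^{\Gamma_{M'}}v_h+o^*(1)(1+|h|^2)$, uniformly in $h$. This statement involves only the first $M'$ spacings, so by (\ref{transfer}) it holds for the sample. Adding the corresponding statement for the other half leaves the term $2c_\delta\int_0^Nv_h$. Since $\int f_\theta\,d\lambda=1$, this equals $-c_\delta\|e_h\|^2$, whose modulus is at most $\ed|h|^2$.
\end{proof}

\begin{lemma}\label{expand}
There are random vectors $Z_n$, not depending on $R_n$, such that, with $\ell_n(h)=h^tZ_n+\frac a2h^tIh$,
\begin{itemize}
\item[(a)] $(Z_n,Y_n)$ is asymptotically centred normal, with variances $a^2\sigma^2I$ and $I$ and covariance $-aI$;
\item[(b)] $\Lambda_n(h)\ge\ell_n(h)-o_p(1)(1+|h|^2)$ uniformly in $h$;
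\item[(c)] $\Lambda_n(h_n)=\ell_n(h_n)+o_p(1)$ for every convergent non-random sequence $h_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $d_j=\sqrt{V_j}-\sqrt{W_j}$, so that $md_j^2\le\int_{B_j}e_h^2\,d\lambda$. We begin with two facts about these differences.

First, along a convergent sequence $h_n$,
\begin{equation}\label{ratio}
\max_j|V_j/W_j-1|\xrightarrow{p}0 .
\end{equation}
Indeed, (\ref{eh}) and $\max_jP(B_j)\xrightarrow{p}0$ give $\max_j|d_j|\xrightarrow{p}0$, which takes care of the blocks with $W_j>\delta$. By (\ref{cover}), $\E\sum_{j=2}^{M-1}d_j^2W_j^{-1}\one\{W_j\le\delta\}\le C\mathbb P(\zeta\le\delta)=\ed$. The event $\Omega_\delta=\{W_1>\delta,W_M>\delta\}$ has probability $1-\ed$. Letting $\delta\downarrow0$ proves (\ref{ratio}).

Second, for continuous $w\ge0$ with compact support and $0<\tau\le\infty$, uniformly in $h$,
\begin{equation}\label{quad}
m\sum_jw(W_j)\min(|d_j|,\tau)^2=\tfrac14\E[\zeta w(\zeta)]\,h^tIh+o_p(1)|h|^2 .
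\end{equation}
To prove this, choose a continuous $u:[0,1]\to\R^p$ such that $\tilde s=u\circ F$ is within $\epsilon$ of $s$ in $L^2(P)$. For large $n$, the mean value theorem for integrals gives
\[
\big\|(\sqrt N+\tfrac12h^t\tilde s)\sqrt f\,\one_{B_j}\big\|=\sqrt m\,(\sqrt{W_j}+\tilde d_j),\qquad\tilde d_j=\tfrac12\sqrt{W_j/N}\,h^tu(y_j),
\]
with $Ny_j\in[\Gamma_{j-1},\Gamma_j]$. By the triangle inequality and (\ref{eh}), $m\sum_j(d_j-\tilde d_j)^2\le(\epsilon+\kappa_n)^2|h|^2$. For large $n$ we have $|\tilde d_j|\le\tau$ whenever $w(W_j)>0$. By uniform continuity of $u$,
\[
m\sum_jw(W_j)\tilde d_j^2=\tfrac14\int(h^t\tilde s)^2w(W)\,dP+o_p(1)|h|^2 .
\]
Since $\min(|\cdot|,\tau)$ is $1$-Lipschitz, (\ref{quad}) follows from (\ref{lln}) on letting $\epsilon\downarrow0$.

Now let $\beta(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0$. Because $\sum_j(V_j-W_j)=0$, we have $\Lambda_n(h)=T_1+T_2+T_3+T_4$, where
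\begin{align*}
T_1&=m\sum_j\chi(W_j)\{\phi(V_j)-\phi(W_j)\},&T_2&=2L_n(e_h),\\
T_3&=\int e_h^2\,\psi(W)\,d\lambda,&T_4&=m\sum_j\{1-\chi(W_j)\}\beta(V_j,W_j).
\end{align*}

\textit{The term $T_1$.} Since $\phi(y)\ge\phi([y]_x)$, on $\Omega_\delta$ the term $T_1$ is at least the sum in Lemma \ref{short}. The two are equal if also $\max_j|V_j/W_j-1|\le1/2$. Hence $T_1\ge-o^*(1)(1+|h|^2)$ uniformly, and $T_1=o^*(1)$ along $h_n$.

\textit{The term $T_2$.} Apply (\ref{chain}) to $U(h)=L_n(e_h-\frac12h^ts\sqrt f)$ with $q>\max(p,2)$, $\alpha=1$ and $\kappa=\kappa_n$. By Lemma \ref{linear}(a) and (\ref{eh}), we may take $A_0=C\kappa_nR$ and $A_1=CR$. The resulting bound is $CR\kappa_n^{1-p/q}$. By (\ref{shell}), $T_2=h^tZ_n^\delta+o_p(1)(1+|h|^2)$ uniformly.

\textit{The term $T_3$.} For $K>1$, replacing $\psi$ by the bounded function $\psi-(\psi_0-K)_+$ can only decrease $T_3$. By (\ref{eh}) and (\ref{lln}), the result is
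\[
-\tfrac14\E[\zeta(\psi_0(\zeta)-K)_+]\,h^tIh+o_p(1)|h|^2
\]
uniformly in $h$. Along $h_n$, the part removed has expectation at most $C\E[(2+\zeta)(\psi_0(\zeta)-K)_+]$, by (\ref{cover}). Both expectations tend to zero as $K\to\infty$, uniformly in $m$. So $T_3\ge-o_p(1)|h|^2$ uniformly, and $T_3=o_p(1)$ along $h_n$.

\textit{The term $T_4$.} Let $w(x)$ be $2x\phi''(x)\{1-\chi(x)\}$ multiplied by a continuous cutoff that decreases from $1$ on $[0,K]$ to $0$ on $[K+1,\infty)$. Uniformly in $x\in[\delta/2,K+1]$,
\[
\beta(y,x)=\{1+o(1)\}\,2x\phi''(x)(\sqrt y-\sqrt x)^2\qquad\text{as }y-x\to0 .
\]
Also, $\beta(y,x)$ increases as $y$ moves away from $x$. For each $\epsilon>0$ there is therefore a $\tau>0$ such that $T_4$ is at least $1-\epsilon$ times the left side of (\ref{quad}). Along $h_n$, (\ref{ratio}) shows that, with probability tending to one,
\[
T_4\le(1+\epsilon)\,m\sum_jw(W_j)d_j^2+C\int e_{h_n}^2W^{c+1}\one\{W>K\}\,d\lambda .
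\]
By (\ref{cover}), the expectation of the last integral tends to zero as $K\to\infty$, uniformly in $n$. Use (\ref{quad}), let $\epsilon\downarrow0$ and $K\to\infty$, and note that $\E\,\zeta^2\phi''(\zeta)\chi(\zeta)=\ed$. We obtain $T_4\ge\frac a2h^tIh-o^*(1)|h|^2$ uniformly, and $T_4=\frac a2h_n^tIh_n+o^*(1)$ along $h_n$.

We have proved (b) and (c) with $Z_n^\delta$ in place of $Z_n$ and $o^*$ in place of $o_p$. Define the $i$th coordinate of $Z_n$ to be $\Lambda_n(\mathbf e_i)-aI_{ii}/2$, where $\mathbf e_i$ is the $i$th unit vector, and to be zero if this is infinite. Then $Z_n-Z_n^\delta=o^*(1)$, so (a) follows from Lemma \ref{linear}(b). A quantity that is $o^*(1)$ and does not depend on $\delta$ is $o_p(1)$. This gives (b) and (c).
\end{proof}

\subsection*{Proofs of the results in Sections 2 and 3}
\begin{proof}[Proof of Theorems \ref{main} and \ref{comp}]
Let $\Theta'$ be $\Theta$ or $\Theta_0$, and let $\mathcal T$ be its tangent space at $\theta_0$, that is, $\R^p$ or $\ker H^t$. Let $\hat\theta_n$ be the estimator in (B4) for $\Theta'$, and put $\hat h=\sqrt N(\hat\theta_n-\theta_0)$. By consistency we can choose $R_n$ so that $\mathbb P(|\hat h|\le R_n)\to1$. Since $\Lambda_n(\hat h)\le o_p(1)$, Lemma \ref{expand}(b) gives $\hat h=O_p(1)$. The distance from $\hat h$ to $\mathcal T$ is then $o_p(1)$, and
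\[
\Lambda_n(\hat h)\ge\ell_n(\hat h)-o_p(1)\ge\min_{\mathcal T}\ell_n-o_p(1).
\]
By the implicit function theorem, every point of $\mathcal T$ is the limit of a sequence $h_n$ with $\theta_0+h_n/\sqrt N\in\Theta'$. Apply Lemma \ref{expand}(c) to the points of a fine finite net of a large ball in $\mathcal T$. As $Z_n=O_p(1)$, this gives $\Lambda_n(\hat h)\le\min_{\mathcal T}\ell_n+o_p(1)$. Consequently
\[
N\Big\{\inf_{\Theta'}S_n-S_n(\theta_0)\Big\}=\min_{\mathcal T}\ell_n+o_p(1),
\]
and $\hat h=-a^{-1}I^{-1}Z_n+o_p(1)$ when $\Theta'=\Theta$. Put $\tilde Z_n=-(a\sigma)^{-1}I^{-1/2}Z_n$, and let $\mathcal P$ be the orthogonal projection onto the column space of $I^{-1/2}H$. Minimising the quadratic $\ell_n$, we find
\[
\TT(\theta_0)=|\tilde Z_n|^2+o_p(1),\qquad\TT(\Theta_0)=|\mathcal P\tilde Z_n|^2+o_p(1).
\]
Under (B1), the log likelihood ratio of $\eta_n$ to $\theta_0$ is $\Delta^tY_n-\frac12\Delta^tI\Delta+o_p(1)$ (van der Vaart 1998, Theorem 7.2). The alternatives are thus contiguous, and the above expansions remain valid under them. By Lemma \ref{expand}(a) and Le Cam's third lemma, $\tilde Z_n$ is asymptotically normal under $\eta_n$, with mean $\sigma^{-1}I^{1/2}\Delta$ and identity covariance. All the stated limits follow.
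\end{proof}

\begin{proof}[Proof of Proposition \ref{cons}]
We keep the normalisation of $\phi$, and note that (\ref{lln}) and (\ref{transfer}) need only the continuity of $F$. For $K\ge4$, let $\phi^K\le\phi$ agree with $\phi$ on $[1/K,K]$ and be continued by tangent lines. As $\phi''$ is bounded below on $[1/4,4]$, there is $c_0>0$, independent of $K$, such that
\begin{equation}\label{breg}
\phi^K(y)-\phi^K(x)-(\phi^K)'(x)(y-x)\ge4c_0(\sqrt y-\sqrt x)^2,\qquad x\in[1/2,2],\ y\ge0 .
\end{equation}

(a) Put $E_n(\theta)=\sum_j|D_j(\theta)-1/M|$. By (\ref{breg}) with $x=1$ and the Cauchy--Schwarz inequality, $S_n(\theta)\ge c_0E_n(\theta)^2$. Since $\E S_n(\theta_0)\le C\E\phi(\zeta)\to0$, both $E_n(\theta_0)$ and $E_n(\hat\theta_n)$ are $o_p(1)$. The result follows from $\sup_x|F_\theta(x)-F(x)|\le E_n(\theta)+E_n(\theta_0)+1/M$.

(b) Let $w$ be continuous and supported in $[1/2,2]$, with $0\le w\le w(1)=1$. Now put $E_n(\theta)=\sum_jw(W_j)|(P_\theta-P)(B_j)|$. By convexity, (\ref{breg}) and the Cauchy--Schwarz inequality,
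\[
S_n(\theta)-S_n(\theta_0)\ge c_0E_n(\theta)^2+\int(\phi^K)'(W)\,d(P_\theta-P)-\frac1M\sum_j(\phi-\phi^K)(W_j).
\]
The last term has expectation at most $C\E(\phi-\phi^K)(\zeta)$, which tends to zero as $K\to\infty$. For each $\theta$, the integral is $o_p(1)$ by (\ref{lln}). For each $\theta$ and $x$,
\begin{align*}
E_n(\theta)&\ge\Big|\int_{(-\infty,x]}w(W)\,d(P_\theta-P)\Big|-\max_j(P_\theta+P)(B_j)\\
&=\E[\zeta w(\zeta)]\,|F_\theta(x)-F(x)|+o_p(1).
\end{align*}
Both $E_n(\theta)$ and the integral of $(\phi^K)'(W)$ are Lipschitz in $P_\theta$ for the total variation distance, with constants that do not depend on $n$ or on the sample. By compactness, the integral is $o_p(1)$ uniformly in $\theta$. For the same reason, given $\epsilon>0$, there is $c_1>0$ such that $\inf_{|\theta-\theta_0|\ge\epsilon}E_n(\theta)\ge c_1$ with probability tending to one. As $c_0$ and $c_1$ do not depend on $K$, letting $K\to\infty$ completes the proof.
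\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Here we use $\phi=\phi_{-b}$ without normalisation, so that $\phi'(x)=-x^{-b}/b$.

\textit{The model.} Let $\lambda$ be Lebesgue measure on $(0,1)$, and let $s$ consist of the orthonormal polynomials of degrees $1,\ldots,p$. Let $\Theta$ be a closed cube centred at $\theta_0=0$ on which $|\theta^ts|\le1/2$, and put $f^0_\theta=1+\theta^ts$. A superscript $0$ will refer to this model. The function $\Lambda_n^0$ is convex, so its maximum $\Xi_n$ over $[1/2,1]^p$ is attained at a vertex. Since $m>2b-2$, Lemma \ref{expand} applies to the one-parameter submodel through each vertex. Hence $\Xi_n=O_p(1)$.

Put $\epsilon_k=2^{-k}$ and $K_k=\lceil A_k\epsilon_k^{-(m+1)}\rceil$, where $A_k=A\ge1$ is constant for part (a), and $A_k=k$ for part (b). Let $N_k$ be multiples of $m$ with $N_{k+1}>4N_k$, each as large as is needed below. The cubes $N_k^{-1/2}[1/2,1]^p\subset\Theta$ are disjoint. The $k$th contains $K_k$ disjoint balls with centres $\theta_{ki}$ and radius $c_pK_k^{-1/p}N_k^{-1/2}$, where $c_p>0$ depends only on $p$. On the ball with centre $\theta_{ki}$, define
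\[
f_\theta=\{1-\pi(\theta)\}f^0_\theta+\pi(\theta)\frac{\one_{E_{ki}}}{|E_{ki}|},\qquad E_{ki}=\Big(\frac{2i}{N_k},\frac{2i+\epsilon_k}{N_k}\Big].
\]
Here $\pi$ is a rescaled copy of a fixed smooth nonnegative bump function, supported inside the ball, with maximum $\pi(\theta_{ki})=A_k\epsilon_k^b/N_k$. Outside the balls let $f_\theta=f_\theta^0$. We take $N_k$ so large that $E_{ki}\subset(0,1/2)$ and $\pi\le1/2$. Then $f_\theta\ge1/4$, and the restriction of $f_\theta$ to $(1/2,1)$ determines $\theta$. On the $k$th cube,
\[
\|f_\theta-f^0_\theta\|\le CA_k\epsilon_k^{b-1/2}N_k^{-1/2}=o(|\theta|),\qquad
\|\nabla_\theta f_\theta-s\|\le CA_k^{1+1/p}\epsilon_k^{\,b-1/2-(m+1)/p}.
\]
The last expression is bounded in case (a), and tends to zero in case (b). As $f_\theta\ge1/4$, the model belongs to $\mathcal C_p$. In case (b), $\nabla_\theta\sqrt{f_\theta}=\nabla_\theta f_\theta/(2\sqrt{f_\theta})$ tends to $s/2$ in $L^2(\lambda)$ as $\theta\to0$, and it is clearly continuous elsewhere.

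\textit{A short spacing.} Let $n=N_k-1$, and let $\Omega_k$ be the event that some $E_{ki}$ contains a whole block $B_j$. For fixed $k$, as $N_k\to\infty$, the points $N_kX_l$ in $[0,2K_k+1]$ converge in total variation to a Poisson process $\Pi$ of rate one. The interval $(2i,2i+\epsilon_k]$ contains a block of $\Pi$ if $\Pi(2i)\equiv-1\pmod m$ and the interval holds exactly $m+1$ points. Given the process up to time $2i-1$, this has probability at least $c_m\epsilon_k^{m+1}$, where $c_m=e^{-2}/\{(m-1)!\,(m+1)!\}$. We can therefore choose $N_k$ so that
\[
\mathbb P(\Omega_k)\ge1-e^{-c_mA_k}-1/k .
\]

\textit{Its effect.} On $\Omega_k$, take $\theta=\theta_{ki}$ with $B_j\subset E_{ki}$, and write $\pi=\pi(\theta)$ and $t=A_k\epsilon_k^{b-1}$. For all $l$ we have $V_l\ge(1-\pi)V_l^0$ and $W_l/2\le V_l^0\le2W_l$. Further, $V_j=(1-\pi)V_j^0+tW_j$ and $W_j\le\epsilon_k$. Since $\E W_l^{1-b}$ is bounded,
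\[
0\le m\sum_l\{\phi((1-\pi)V_l^0)-\phi(V_l^0)\}\le CA_k\epsilon_k^b\,\frac1M\sum_lW_l^{1-b}=o_p(1).
\]
On the other hand, for large $k$,
\[
\phi((1-\pi)V_j^0)-\phi(V_j)\ge\frac{\epsilon_k^{1-b}}b\int_2^{2+t}y^{-b}\,dy\ge\frac{\log(1+A_k/2)}{b\,3^b}.
\]
The last step is immediate for $b=1$, and follows from $t\to0$ for $b>1$. As $\phi$ is decreasing, we conclude that on $\Omega_k$
\[
N_k\Big\{S_n(\theta_0)-\inf_\Theta S_n\Big\}\ge\frac{\log(1+A_k/2)}{b\,3^b}-\Xi_n-o_p(1).
\]
The tight sequence $\Xi_n$ does not depend on $A$. Taking $A$ large proves (a), and $A_k=k$ proves (b).

For (c), use the same construction with $b=1$ and $K_k=\lceil A_k/\epsilon_k\rceil$. The exponent of $\epsilon_k$ in the gradient bound becomes $1/2-1/p$. With probability at least $1-e^{-A_k}-1/k$, some $E_{ki}$ contains an observation, and then
\[
\sum_l\log f_{\theta_{ki}}(X_l)\ge\sum_l\log f^0_{\theta_{ki}}(X_l)+n\log\{1-\pi(\theta_{ki})\}+\log(1+A_k/2).
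\]
The second term on the right tends to zero. By concavity, the first is at least the minimum of the same sum over the vertices of the $k$th cube, which is $O_p(1)$. We conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
The interleaved digits do not end in an infinite string of ones, so they can be recovered from $\iota(x)$. Thus $\iota$ is a Borel injection, and hence a Borel isomorphism onto its image. The law of $\iota(X)$ has no atoms, and it has density $f_\theta\circ\iota^{-1}$ with respect to the image of Lebesgue measure. Conditions (B1), (B2) and (B5) and the matrix $I$ are therefore the same for the two models, and the univariate results apply to $\iota(X_1),\ldots,\iota(X_n)$.

If $F_{\theta_k}\to F_{\theta_0}$ uniformly, then $P_{\theta_k}(E)\to P_{\theta_0}(E)$ for every inverse image $E$ of a half-open dyadic interval. Every open subset of $\R^d$ is a countable disjoint union of such sets. By Fatou's lemma and the portmanteau theorem, $P_{\theta_k}\to P_{\theta_0}$ weakly. This proves the last assertion.
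\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Applebaum D (2009) \textit{L\'evy Processes and Stochastic Calculus}, 2nd edn. Cambridge University Press.

Burkholder DL (1973) Distribution function inequalities for martingales. \textit{Ann Probab} 1:19--42.

Cheng RCH, Amin NAK (1983) Estimating parameters in continuous univariate distributions with a shifted origin. \textit{J R Stat Soc B} 45:394--403.

Ekstr\"om M (2013) Powerful parametric tests based on sum-functions of spacings. \textit{Scand J Stat} 40:886--898.

Ekstr\"om M, Mirakhmedov SM, Jammalamadaka SR (2020) A class of asymptotically efficient estimators based on sample spacings. \textit{TEST} 29:617--636.

Ghosh K, Jammalamadaka SR (2001) A general estimation method using spacings. \textit{J Stat Plan Inference} 93:71--82.

Ibragimov IA, Has'minskii RZ (1981) \textit{Statistical Estimation: Asymptotic Theory}. Springer.

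Kuljus K, Bao H, Ranneby B (2025) Maximum spacing estimation for multivariate observations under a general class of information-type measures. \textit{J Multivar Anal}.

Kuljus K, Ranneby B (2020) Asymptotic normality of generalized maximum spacing estimators for multivariate observations. \textit{Scand J Stat} 47:968--989.

Le Cam L (1970) On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \textit{Ann Math Stat} 41:802--828.

Morton GM (1966) \textit{A Computer Oriented Geodetic Data Base and a New Technique in File Sequencing}. IBM, Ottawa.

Pyke R (1965) Spacings. \textit{J R Stat Soc B} 27:395--449.

Ranneby B (1984) The maximum spacing method. An estimation method related to the maximum likelihood method. \textit{Scand J Stat} 11:93--112.

Ranneby B, Jammalamadaka SR, Teterukovskiy A (2005) The maximum spacing estimation for multivariate observations. \textit{J Stat Plan Inference} 129:427--446.

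Shao Y, Hahn MG (1999) Strong consistency of the maximum product of spacings estimates with applications in nonparametrics and in estimation of unimodal densities. \textit{Ann Inst Stat Math} 51:31--49.

Singh R, Misra N (2021) Some parametric tests based on sample spacings. arXiv:2102.05832.

van der Vaart AW (1998) \textit{Asymptotic Statistics}. Cambridge University Press.
\par\endgroup

\end{document}
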